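# A PRODUCT FORMULA FOR HIGH-DIMENSIONAL STOCHASTIC NONCONVEX OPTIMIZATION IN REGULAR NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether an algorithm that uses its entire history can reach a stationary point with fewer stochastic gradients than the best one-step update rule, applied repeatedly. Let $B(\mu)$ be the number of observations that a bounded rule needs to secure a fixed fraction of steepest descent whenever the gradient norm is at least $\mu$. For $L$-smooth objectives with initial gap $\Delta$, we prove that the minimax query complexity of $\varepsilon$-stationarity is $(L\Delta/\varepsilon^2)\,B(\Theta(\varepsilon))$, up to a factor $O(S)$. Here $S$ is the regularity constant of the norm. It is dimension-free for $\ell_q$ and Schatten-$q$ norms with $2\le q<\infty$, and logarithmic for the $\ell_\infty$ and spectral norms.

The theorem covers a general family of $p$-th moment noise conditions, $1<p\le2$. It assumes that the noise law depends only on the query, that $L\Delta\gtrsim S\varepsilon^2$, and that the space splits into two blocks whose dimensions exceed $L\Delta/\varepsilon^2$ by a logarithmic factor. When the dual norm of the noise has a bounded $p$-th moment, we evaluate $B$ and determine the complexity exponent of every infinite-dimensional Banach space with separable dual. An example shows that the factor $S$ is necessary up to a logarithm of the dimension.

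## 1 INTRODUCTION

A stochastic optimizer turns noisy gradients into updates, and its geometry is a design choice. SGD uses the Euclidean norm, sign methods use the $\ell_\infty$ norm, and Muon uses the spectral norm. Anonymous (2027) treat update design as a minimax decision problem and solve it for one step and one Euclidean observation. They leave open whole trajectories, several observations, and other norms. This raises a question about the approach itself: *does the one-step decision problem already determine the cost of optimization, or can a method that plans across steps do substantially better?*

The lower bounds that we know of address this question one model at a time, with a noise law built for the norm at hand. We give a general reduction. Let $B(\mu)$ be the sample size of the one-step problem at gradient threshold $\mu$. Let $N(\varepsilon)$ be the number of queries that the best randomized algorithm needs to achieve $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon$. Consider an $S$-regular norm with two large blocks, and any noise gauge compatible with those blocks (Section 3.1). For $L\Delta\ge CS\varepsilon^2$, we prove

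$$\frac{L\Delta}{CS\varepsilon^2}\,B(C\varepsilon)\ \le\ N(\varepsilon)\ \le\ \frac{CL\Delta}{\varepsilon^2}\,B(\varepsilon/36).\tag{1}$$

Both sides refer to the same space and the same noise condition. Momentum, preconditioning, adaptive queries and unlimited memory therefore save at most a factor $O(S)$ in the worst case, after a constant change of accuracy. The proof needs neither the value of $B$ nor the form of the optimal rule.

The formula also gives explicit rates. Under a bounded $p$-th moment of the noise norm, minibatch steepest descent is optimal in the sense of (1). For bounded variance, the dimension-free complexity in $\ell_q$ and Schatten-$q$ geometry has order $L\Delta\sigma^q\varepsilon^{-2-q}$, for fixed $2\le q<\infty$ and small $\varepsilon$. In any infinite-dimensional Banach space with separable dual, the exponent is determined by $p$ and the Rademacher type of the dual. Finally, there are irregular norms and noise gauges for which optimization is polynomially cheaper, in the dimension, than the right side of (1).

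## 2 RELATED WORK

**Minimax design of update rules.** Anonymous (2027) show that one Euclidean observation retains exactly the fraction $\mu^2/(\mu^2+\sigma^2)$ of the noiseless descent. They also turn a rule calibrated at a threshold into a stationarity guarantee. Our definition of $B$ and our upper bound follow that argument. Our contribution is the converse for all algorithms. Least-favorable priors go back to Wald (1950), and median-of-means estimation to Nemirovski & Yudin (1983).

**Lower bounds for stationary points.** Carmon et al. (2020) use chains whose links must be discovered in order. Arjevani et al. (2023) hide each link behind a Bernoulli variable to obtain the Euclidean rate $\varepsilon^{-4}$, and Zhang et al. (2020) treat heavy tails. We use both devices. Hidden sign vectors joined by flat gates appear in the finite-sum construction of Peng et al., as described by Zhou (2026).

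The closest results are those of Zhang & Lin (2026) and Hübler et al. (2026), who establish the optimal dimension dependence of Muon under heavy-tailed noise. In that geometry our lower bound loses a logarithm. The new ingredient here is a link that can hold an arbitrary hard one-step problem, with every link reusing the same coordinates.

**Geometry of normed spaces.** Regular norms are studied by Juditsky & Nemirovski (2008). Srebro et al. (2011) prove that mirror descent is nearly optimal across geometries for online convex learning. Our result plays a similar role for smooth nonconvex stochastic optimization.

## 3 THE DECISION PROBLEM IN A GENERAL NORM

This section defines the geometry, the noise, and the two complexities that we compare. Let $X$ be a real normed space, finite-dimensional except in Section 5.2. Fix $p\in(1,2]$ and write $p'=p/(p-1)$. Constants $c,C,C_0,\dots$ depend only on $p$, and $|\cdot|$ is the Euclidean norm.

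### 3.1 Geometry and noise

The norm is **$S$-regular** if there is a norm with $\|x\|\le\|x\|_\circ\le2\|x\|$ such that the gradient of $\frac12\|\cdot\|_\circ^2$ is $S$-Lipschitz from $\|\cdot\|_\circ$ to its dual. For $2\le q<\infty$, the $\ell_q$ and Schatten-$q$ norms are $(q-1)$-regular (Ball et al., 1994). Taking $q$ logarithmic shows that $\ell_\infty^r$, and the spectral norm on matrices with smaller side $r$, are $O(\log 2r)$-regular.

A **noise gauge** $\nu$ assigns a size to each centered random vector in $X^*$ with finite $p$-th moment. It depends only on the law and satisfies

$$\nu(a\xi+\xi')\le|a|\nu(\xi)+\nu(\xi'),\qquad \|\langle\xi,x\rangle\|_{L^p}\le\nu(\xi)\|x\|,\qquad \nu(\zeta z)\le\|\zeta\|_{L^p}\|z\|_*.\tag{2}$$

Here $a\in\mathbb R$, $x\in X$ and $z\in X^*$ are fixed, $\xi,\xi'$ have any joint law, and $\zeta$ is a centered scalar. These conditions fix the size of one-dimensional noise and leave much freedom in higher dimensions. Examples are:

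- the *strong moment* $(\mathbb E\|\xi\|_*^p)^{1/p}$;
- the *weak moment* $\sup_{\|x\|\le1}\|\langle\xi,x\rangle\|_{L^p}$;
- the coordinatewise size $\sum_i\|\xi_i\|_{L^p}$ when $X=\ell_\infty^r$.

A **splitting** is a decomposition $X=X_1\oplus X_2$ whose projections satisfy $\|Q_i\|\le1$ and $\nu(Q_i^*\xi)\le\nu(\xi)$. For all the norms and gauges just listed, dividing the coordinates or matrix columns into two groups gives a splitting.

### 3.2 One step and the whole trajectory

Fix $\sigma>0$. Let $B(\mu)=B_\sigma(\mu)$ be the least $n\ge1$ for which some Borel rule $T:(X^*)^n\to\{v:\|v\|\le1\}$ satisfies

$$\mathbb E\langle g,T(g+\xi_1,\dots,g+\xi_n)\rangle\ge\tfrac1{16}\|g\|_*\tag{3}$$

for every $\|g\|_*\ge\mu$ and all i.i.d. centered noise with gauge at most $\sigma$. This number is finite, nonincreasing in $\mu$, and a function of $\sigma/\mu$. Randomized rules do no better, because the payoff is linear in $T$.

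For the trajectory problem, an objective satisfies $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ and $f(0)-\inf f\le\Delta$. A query at $x$ returns $\nabla f(x)+\xi$. The noise is a fresh draw from a centered law that depends only on $x$ and has gauge at most $\sigma$. Let $N(\varepsilon)$ be the least query budget with which some randomized algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon$ for all such objectives and oracles. Queries and outputs are unrestricted.

Now repeat the update $x^+=x-RT$ with $R=\mu/(16L)$. Below the threshold, $\langle g,T\rangle\ge-\mu$. Hence $\mathbb E\langle g,T\rangle\ge(\|g\|_*-17\mu)/16$ for every $g$, and smoothness gives

$$\mathbb E[f(x)-f(x^+)\mid x]\ge\tfrac R{16}\big(\|\nabla f(x)\|_*-18\mu\big).$$

After $K$ updates, a uniformly chosen iterate has expected gradient norm at most $18\mu+256L\Delta/(\mu K)$. Taking $\mu=\varepsilon/36$ proves the following bound.

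**Proposition 1 (Repeating the one-step rule).** *For every norm and noise gauge, if $L\Delta\ge\varepsilon^2$, then $N(\varepsilon)\le C(L\Delta/\varepsilon^2)B(\varepsilon/36)$.*

## 4 OPTIMALITY OVER AN ENTIRE TRAJECTORY

This section proves the converse. We extract a guessing game from the definition of $B$, and then build an objective that forces an algorithm to win the game many times. Complete proofs appear in Appendices A and B.

Fix an $S$-regular norm and a splitting. Identify $X_i^*$ with the range of $Q_i^*$. On $X_i^*$, let $\|\cdot\|_\circ$ denote the norm dual to $(X_i,\|\cdot\|_\circ)$, so that $\frac12\|z\|_*\le\|z\|_\circ\le\|z\|_*$.

### 4.1 What makes one step hard?

For $g\in X_i^*$ and $u\in X_i$, the loss of descent relative to the best update is

$$D_g(u)=\tfrac12\|u\|_\circ^2-\langle g,u\rangle+\tfrac12\|g\|_\circ^2.$$

Fix a noise level $s>0$, and set $\delta=2^{-15}$ and $\theta=\min\{1,s^{-p'}\}$. In the **guessing game**, a hidden pair $(g,P)$ is drawn from a known prior. In each round the player proposes $u\in X_i$. It then receives $g+\xi$, with fresh $\xi\sim P$, and an independent coin $Z\sim\mathrm{Bernoulli}(\theta)$. The game ends in the first round with $Z=1$ and $D_g(u)<\delta$.

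A player can test many proposals, whereas a one-step rule must commit to one. This advantage is small. A test needs only the scalar $\langle g,u\rangle$, which by (2) can be estimated from $O(1/\theta)$ observations. A one-step rule can therefore run the tests itself.

**Proposition 2 (A hard game).** *For some block $i$, there are a finitely supported prior and an integer $n$ with $cB_s(4)\le n\le B_s(4)$ such that every strategy needs at least $n$ rounds with probability at least $1/128$. Under this prior, $g\in X_i^*$, $\|g\|_\circ\le1$, and $P$ is a centered law on $X_i^*$ with gauge at most $2s$.*

The complete proof is given in Appendix A.

### 4.2 Posing the game repeatedly

Relabel the blocks so that $i=1$, and draw $K$ independent pairs $(g_k,P_k)$ from the prior. Each game may need the whole of $X_1$, so all games share one variable $u\in X_1$. The other block supplies Euclidean variables $y_1,\dots,y_K\in\mathbb R^m$, which record progress.

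Each $y_k$ has a hidden target $w_k$. Put $r_k=|y_k-w_k|$ and define

$$F(u,y)=\tfrac12\|u\|_\circ^2+\sum_{k=1}^K\Big[\tfrac12(|y_k|-1)_+^2-A\psi(r_k)\Big]-\sum_{k=1}^Ka_k(y)^2\Lambda_k,\tag{4}$$

$$\Lambda_k=\omega(\|u\|_\circ)\langle g_k,u\rangle+\chi(D_{g_k}(u))\,\beta(r_k).$$

Here $A$ is a constant and $\omega,\chi,\beta,\psi$ are cutoffs. The weights $a_k^2$ select the link after the last target reached. While link $k$ is selected, a small gradient in $u$ requires a small value of $D_{g_k}(u)$. This opens the gate $\chi$, and $\beta$ pulls $y_k$ toward $w_k$. Arrival at $w_k$ selects link $k+1$.

The oracle replaces $g_k$ by an observation and shows the gate only when the coin equals one. Passing a link then amounts to winning its game.

**Proposition 3 (From the game to an objective).** *There is $C_1\ge1$ with the following property. Let $n$ be as in Proposition 2, let $K\ge1$, and put $m=\lceil\log_2(512K^2n)\rceil$. Suppose both blocks have dimension at least $C_1SKm$. Then every algorithm with fewer than $Kn/256$ queries has $\mathbb E\|\nabla f(\hat x)\|_*\ge2^{-27}$ on some instance with smoothness at most $C_1S$, gap at most $C_1K$, and noise gauge at most $C_1s$.*

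The complete proof is given in Appendix B.

### 4.3 The product formula

It remains to rescale. Set

$$\lambda=2^{28}\varepsilon,\qquad h=\frac{C_1S\lambda}{L},\qquad s=\frac{\sigma}{C_1\lambda},\qquad K=\Big\lfloor\frac{\Delta}{C_1\lambda h}\Big\rfloor.$$

The objective $\lambda hf(x/h)$ is $L$-smooth and has gap at most $\Delta$. Its oracle has gauge at most $\sigma$, and the expected gradient norm in Proposition 3 becomes at least $2\varepsilon$.

Moreover, $B_s(4)=B(4C_1\lambda)\le B(\varepsilon)$ and $SK\le L\Delta/\varepsilon^2$. If $L\Delta\ge CS\varepsilon^2$, then $K\ge\max\{1,cL\Delta/(S\varepsilon^2)\}$. Combining this with Proposition 1 gives the main result.

**Theorem 4 (Product formula).** *There is a constant $C$, depending only on $p$, with the following property. Let $X$ be finite-dimensional and $S$-regular, let $\nu$ be a noise gauge, and suppose $L\Delta\ge CS\varepsilon^2$. Suppose $X$ has a splitting with*

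$$\min_i\dim X_i\ \ge\ C\,\frac{L\Delta}{\varepsilon^2}\log\Big(\frac{L\Delta}{\varepsilon^2}B(\varepsilon)\Big).\tag{5}$$

*Then*

$$\frac{L\Delta}{CS\varepsilon^2}\,B(C\varepsilon)\le N(\varepsilon)\le\frac{CL\Delta}{\varepsilon^2}\,B(\varepsilon/36).$$

The two factors have separate sources. Smoothness and the initial gap determine the number of steps, while the norm and the noise determine the number of observations per step.

## 5 CONSEQUENCES AND SHARPNESS

We now evaluate the formula and examine its dependence on $S$. Complete proofs appear in Appendix C.

### 5.1 Optimality of minibatch steepest descent

Let $\eta_i$ be independent uniform signs. Define the type constant with $n$ vectors, and the associated batch size, by

$$\tau_n=\sup_{z_1,\dots,z_n\in X^*}\frac{\mathbb E\|\sum_i\eta_iz_i\|_*}{(\sum_i\|z_i\|_*^p)^{1/p}},\qquad M(\mu)=\min\{n\ge1:\sigma\tau_nn^{-1/p'}\le\mu\}.$$

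Under the strong moment condition, an average of $M(\mu)$ observations has expected error at most $2\mu$. Conversely, a rule with far fewer observations misses most of the signs of an extremal family.

**Theorem 5 (Strong moments).** *For the strong moment gauge and every finite-dimensional norm,*

$$B(5\mu)\le M(\mu)\le2048\,B(\mu/68).$$

*Hence, under the assumptions of Theorem 4,*

$$c\,\frac{L\Delta}{S\varepsilon^2}M(C\varepsilon)\le N(\varepsilon)\le C\,\frac{L\Delta}{\varepsilon^2}M(c\varepsilon).$$

*Normalized steepest descent on minibatch averages attains the upper bound.*

For example, let $X$ be $\ell_q^r$, or the Schatten-$q$ matrices with smaller side $r$. Under the assumptions of Theorem 4, and for $\sigma\ge C\varepsilon$, we obtain the following orders. Their constants depend on $p$ and $q$.

| Geometry | Order of $N(\varepsilon)\,\varepsilon^2/(L\Delta)$ |
|---|---|
| $2\le q\le p'$ | $(\sigma/\varepsilon)^{p'}$ |
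| $p'<q<\infty$ | $\min\{(\sigma/\varepsilon)^q,\ r^{1-p'/q}(\sigma/\varepsilon)^{p'}\}$ |
| $q=\infty$ | $r(\sigma/\varepsilon)^{p'}$, up to a factor $\log 2r$ |

For matrices, (5) concerns the total number of entries. In particular, it covers square matrices.

### 5.2 The exponent in a Banach space

The definition of $N(\varepsilon)$ extends to infinite dimensions, with Fréchet gradients. Lower bounds transfer from a quotient to the whole space. The Maurey–Pisier theorem supplies suitable quotients, so neither regularity nor a splitting needs to be assumed.

**Corollary 6 (Complexity exponent).** *Let $X$ be an infinite-dimensional Banach space with separable dual, and let $t\in[1,2]$ be the supremum of the Rademacher types of $X^*$. For the strong moment gauge and fixed $L,\Delta,\sigma>0$,*

$$\lim_{\varepsilon\downarrow0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=2+\max\Big\{\frac p{p-1},\frac t{t-1}\Big\}.$$

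*The right side is infinite when $t=1$. Thus the complexity is polynomial exactly when $X^*$ has nontrivial type.*

### 5.3 Can the regularity factor be removed?

Let $\kappa\ge32$, $S=1+\kappa^2$ and $d\ge S^2$. On $\mathbb R^d$, define

$$\|z\|_*^2=|z|^2+\kappa^2\|z\|_\infty^2,\qquad \nu(\xi)=\max\Big\{(\mathbb E\|\xi\|^2)^{1/2},\ \sup_{\|x\|\le1}\|\langle\xi,x\rangle\|_{L^2}\Big\}.$$

The first term of $\nu$ uses the primal norm. Sparse noise now hides a descent direction well, but moving along that noise costs little. An algorithm can exploit this by mixing many small SGD steps with occasional coordinate steps.

**Proposition 7 (The factor $S$ is needed).** *This norm is $S$-regular, $\nu$ is a gauge with $p=2$, and every partition of the coordinates into two groups is a splitting. If $\mu\le\kappa\sigma/(2\sqrt d)$, $\sigma\ge2\varepsilon$ and $L\Delta\ge\varepsilon^2$, then*

$$B(\mu)\ge\frac{cS\sigma^2}{\mu^2},\qquad N(12\varepsilon)\le\frac{CL\Delta\sigma^2}{\varepsilon^4}\log d.$$

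The assumptions of Theorem 4 hold here when $S$ is large, $d\asymp S^2$, and $L\Delta/\varepsilon^2$ and $\sigma/\varepsilon$ are large constant multiples of $S$. Its lower bound is therefore sharp up to $\log d$. Its upper bound is then too large by at least a factor of order $\sqrt d/\log d$.

## 6 CONCLUSION AND LIMITATIONS

For regular norms with two large blocks, the one-step minimax problem determines the complexity of the whole trajectory, up to the regularity constant and a constant change of accuracy. Finding the optimal rate for a new noise gauge thus reduces to a statistical problem at a single point.

We do not obtain exact constants. The finite-dimensional lower bound requires a splitting and the dimension condition (5). Noise gauges permit rare large observations, so almost surely bounded noise is not covered. The upper bound uses i.i.d. observations at a fixed point. The right complexity measure for irregular finite-dimensional norms remains open.

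## A PROOF OF THE HARDNESS OF THE GAME

This appendix proves Proposition 2. Write $B=B_s(4)$ and $n_0=\lceil C_0/\theta\rceil$, where $C_0$ is sufficiently large.

For independent centered scalars, von Bahr & Esseen (1965) prove $\mathbb E|\sum\zeta_j|^p\le2\sum\mathbb E|\zeta_j|^p$. Let $\bar\xi$ average $n_0$ i.i.d. noises of gauge at most $2s$. Since $s^p\theta^{p-1}\le1$, (2) gives

$$\mathbb E|\langle\bar\xi,v\rangle|^p\le8C_0^{1-p}\qquad\text{whenever }\|v\|_\circ\le1.\tag{A.1}$$

For $g\in X_i^*$ and $v\in X_i$ with $\|g\|_\circ,\|v\|_\circ\le1$, define the loss $\ell_g(v)=\|g\|_\circ-\langle g,v\rangle\in[0,2]$. A **local rule** on block $i$ outputs such a vector $v$. It must have expected loss at most $1/8$ for every such $g$ and every noise law on $X_i^*$ of gauge at most $s$.

### A.1 From local rules to an unknown gradient norm

**Lemma A.1.** *If both blocks have local rules with $k$ observations, then $B\le k+n_0$.*

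*Proof.* For $i\in\{1,2\}$ and each integer $j\ge0$, apply the local rule of block $i$ to $2^{-j}Q_i^*G_1,\dots,2^{-j}Q_i^*G_k$. Call the result $v_{ij}$. Let $\bar G$ average $n_0$ further observations. Output a candidate $\hat v$ that maximizes $\langle\bar G,v_{ij}\rangle-2^j/8$. A maximizer exists because the penalty tends to infinity.

Put $e_{ij}=\langle\bar G-g,v_{ij}\rangle$ and $E=\sum_{i,j}(e_{ij}-2^j/8)_+$. The inequality $(e-b)_+\le|e|^pb^{1-p}$ and (A.1) bound $\mathbb EE$ by a geometric series. For large $C_0$, its sum is at most $1/4$.

Suppose $\|g\|_*\ge4$. Choose $i$ with $a:=\|Q_i^*g\|_\circ\ge\|g\|_*/4\ge1$, and choose $j\ge0$ with $2^{j-1}<a\le2^j$. The local guarantee gives $\mathbb E\langle g,v_{ij}\rangle\ge a-2^j/8$. The selection rule gives

$$\langle g,\hat v\rangle\ge\langle\bar G,v_{ij}\rangle-2^j/8-E.$$

Taking expectations yields $\mathbb E\langle g,\hat v\rangle\ge a-2^j/4-1/4\ge a/4\ge\|g\|_*/16$. Since $\|\hat v\|\le1$, this is (3). □

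### A.2 A least-favorable prior

**Lemma A.2.** *Suppose block $i$ has no local rule with $k$ observations. Then there is a finitely supported prior, with $\|g\|_\circ\le1$ and noise gauge at most $2s$, under which every rule with $k$ observations has expected loss greater than $1/8$.*

*Proof.* Fix a basis of $X_i^*$. Round each coordinate of an observation, randomly and without bias, to an adjacent point of a fine grid. By (2), a sufficiently fine grid adds noise of gauge at most $s$.

Let $\Theta$ contain all pairs $(g,P)$ with $\|g\|_\circ\le1$, gauge at most $2s$, and grid-valued observations. A rule with risk at most $1/8$ throughout $\Theta$ would give a local rule, by averaging over the rounding. So no such rule exists.

Rules on the countable grid form a compact convex set in the product topology. Each risk is affine, and is continuous by dominated convergence. By compactness, finitely many elements of $\Theta$ already exclude risk at most $1/8$. The corresponding risk vectors form a compact convex set disjoint from $(-\infty,1/8]^l$. A strictly separating functional has nonnegative coefficients, and normalizing them gives the prior. □

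Since the loss is affine, the conclusion also holds for randomized rules.

### A.3 Proof of Proposition 2

Choose a constant $b_0\ge1$ such that $128(C_0+1)be^{-b/8}\le1/64$ for all $b\ge b_0$. Put $b=\lfloor B/(4n_0)\rfloor$.

If $b<b_0$, then $B\le C/\theta$. Take $g=0$, zero noise, and $n=\min\{B,\lceil1/(2\theta)\rceil\}\ge cB$. With probability at least $1/2$, the first $n-1$ coins vanish. The game then needs at least $n$ rounds.

Now suppose $b\ge b_0$, and put $n=bn_0\in[B/8,B/4]$. Since $2n+n_0<B$, Lemma A.1 shows that some block has no local rule with $2n$ observations. Take the prior from Lemma A.2.

For a proposal $u$, let $v=u/\|u\|_\circ$, with $v=0$ if $u=0$. Then

$$D_g(u)=\tfrac12(\|u\|_\circ-\|g\|_\circ)^2+\|u\|_\circ\,\ell_g(v).$$

Call $v$ *good* if $\ell_g(v)\le1/32$. If $v$ is not good, then $\|g\|_\circ>1/64$. The first term then exceeds $\delta$ when $\|u\|_\circ\le1/128$, and the second exceeds $\delta$ otherwise. Hence a proposal can end the game only if its normalization is good.

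Given a strategy, we build a rule. Simulate $n$ rounds as though the game never ended. List the normalized proposals from rounds with $Z=1$, keeping only the first $\lfloor128n\theta\rfloor\le128(C_0+1)b$. By Markov's inequality, the list is truncated with probability at most $1/128$.

Divide the other $n$ observations into $b$ groups of size $n_0$. For each listed $v$, estimate $\langle g,v\rangle$ by the median of the group means. By (A.1), each group mean has error at most $1/64$ with probability at least $3/4$. Hoeffding's inequality bounds the failure probability of each median by $e^{-b/8}$. Thus all medians have error at most $1/64$ with probability at least $63/64$.

Output the listed vector with the largest estimate, or zero if the list is empty. If the list has a good vector and all medians are accurate, the output has loss at most $1/16$. Lemma A.2 therefore gives

$$\tfrac18<\tfrac1{16}+2\Big(\mathbb P(\text{no listed vector is good})+\tfrac1{64}\Big).$$

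The probability on the right exceeds $1/64$. With probability at least $1/128$, the list is thus complete and has no good vector. On that event the game has not ended after $n$ rounds. □

## B CONSTRUCTION OF THE HARD OBJECTIVE

This appendix proves Proposition 3. We specify (4), check its geometry and its oracle, and then reduce optimization to the game.

### B.1 Definition

Let $\mathcal W$ be a maximal $1/2$-separated subset of the Euclidean unit ball of $\mathbb R^m$. Comparing volumes shows that it has at least $2^m$ points. Draw $w_1,\dots,w_K$ uniformly from $\mathcal W$, independently of each other and of the games. Any fixed vector is within $1/5$ of $w_k$ with probability at most $2^{-m}$.

Fix smooth, nonnegative, nonincreasing functions on $[0,\infty)$, each constant near zero, as follows.

- $\omega=1$ on $[0,3]$, $\omega=0$ on $[7,\infty)$, and $|\omega'|\le1/3$.
- $\chi=1$ on $[0,\delta/2]$ and $\chi=0$ on $[\delta,\infty)$.
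- $\beta'\le-1$ on $[1/10,3]$ and $\beta=0$ on $[4,\infty)$.
- $\psi'\le-1$ on $[1/20,1/10]$ and $\psi=0$ on $[1/5,\infty)$.
- $\alpha=\pi/2$ on $[0,1/20]$ and $\alpha=0$ on $[1/10,\infty)$.

Set $\alpha_0=\pi/2$, $\alpha_j=\alpha(r_j)$ for $j\ge1$, and

$$a_k=\sin\alpha_{k-1}\prod_{j=k}^K\cos\alpha_j,\qquad 1\le k\le K+1.$$

Then $\sum_ka_k^2=1$. Define the *position* $k(y)=1+\max\{j:r_j<1/10\}$, with $\max\emptyset=0$. For $j>k(y)$, both $a_j^2$ and its gradient vanish.

We next place $y$ inside the second block. By conjugate duality, $\frac12\|\cdot\|_\circ^2$ is $1/S$-strongly convex on $X_2^*$. Adding one random sign at a time gives

$$\sum_j\|z_j\|_\circ^2\le S\,\mathbb E\Big\|\sum_j\eta_jz_j\Big\|_\circ^2.$$

Figiel et al. (1977) prove that a $d$-dimensional space with this cotype inequality has a subspace of dimension at least $cd/S$ that is 2-isomorphic to Euclidean space. Hence there is a linear map $U:\mathbb R^{Km}\to X_2^*$ with $|v|\le\|Uv\|_\circ\le2|v|$.

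Define $f(x)=F(Q_1x,U^*x)$. The change of variables has bounded norm, and $\nabla f=\nabla_uF+U\nabla_yF$. Applying $Q_1^*$ and $Q_2^*$ gives

$$\|\nabla f\|_*\ge\max\{\|\nabla_uF\|_\circ,\ |\nabla_yF|\}.\tag{B.1}$$

### B.2 Smoothness and the initial gap

**Lemma B.1.** *In the norm $\|u\|_\circ+|y|$, the function $\sum_ka_k^2\Lambda_k$ is $C_2$-Lipschitz and has a $C_2S$-Lipschitz gradient, for an absolute constant $C_2$.*

*Proof.* First regard $a=(a_k)$ as a function of the angles. It is the last vector in the recursion $a^{(0)}=e_1$, $a^{(j)}=\cos\alpha_j\,a^{(j-1)}+\sin\alpha_j\,e_{j+1}$. Thus $\partial_ja=c_jb_j$, where

$$c_j=\prod_{l>j}\cos\alpha_l,\qquad b_j=-\sin\alpha_j\,a^{(j-1)}+\cos\alpha_j\,e_{j+1}.$$

The vectors $b_j$ are orthonormal, so $|Da[v]|\le|v|$. Each $c_j$ is the first coordinate of the same map in fewer angles, so $|Dc_j[v]|\le|v|$. Differentiating again gives

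$$D^2a[v,v]=-\sum_jv_j^2c_ja^{(j)}+2\sum_jv_j\,Dc_j[v]\,b_j,$$

which has norm at most $3|v|^2$.

Each angle depends on a separate block of $y$ and has bounded first and second derivatives. So $y\mapsto a(y)$ has bounded first and second derivatives as a map into $\ell_2$. Since $|a|=1$, Cauchy–Schwarz gives the same conclusion for $y\mapsto(a_k^2)$ as a map into $\ell_1$.

Each $\Lambda_k$ vanishes for $\|u\|_\circ\ge7$. On $\|u\|_\circ\le8$, the function $\frac12\|u\|_\circ^2$ has a bounded, $S$-Lipschitz gradient. The chain rule shows that $\Lambda_k$ and its gradient are bounded by $C$, and that its gradient is $CS$-Lipschitz. The product rule for the pairing of $\ell_1$ with $\ell_\infty$ completes the proof. □

Fix $A=C_2+1$. The middle sum in (4) is separable and $C$-smooth, so $f$ is $CS$-smooth. Also $F(0,0)\le0$ and $F\ge-A\psi(0)K-C$. The gap is therefore at most $CK$.

### B.3 The gradient before the last target

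**Lemma B.2.** *If $r_K\ge1/10$, then $\|\nabla f\|_*\ge\delta/8$.*

*Proof.* Let $k=k(y)\le K$. We use (B.1) and consider derivatives in $y_j$ along the unit vector pointing away from $w_j$. The term $\frac12(|y_j|-1)_+^2$ is convex and vanishes at $w_j$. Its derivative in this direction is thus at least $(|y_j|-1)_+^2/(2r_j)\ge0$.

Suppose first that $k\ge2$ and $r_{k-1}\in[1/20,1/10)$. The derivative in $y_{k-1}$ is then at least $A-C_2=1$.

Otherwise $\alpha_{k-1}=\pi/2$. Then $a_k^2=1$, all other weights are zero, and every weight has zero gradient. Write $D=D_{g_k}$. Three cases remain.

1. Suppose $\|u\|_\circ\ge3$. The gate vanishes nearby. The derivative along $u/\|u\|_\circ$ is at least $\|u\|_\circ-1-\|u\|_\circ/3\ge1$.

2. Suppose $\|u\|_\circ<3$ and $D(u)>\delta/2$. Then $\nabla_uF=(1-\chi'(D)\beta(r_k))\nabla D$, and the scalar factor is at least one. The convex function $D$ vanishes at a point of norm at most one. Hence $D(u)\le4\|\nabla D(u)\|_\circ$, which gives the bound.

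3. Suppose $D(u)\le\delta/2$. Then $\chi=1$, and every term contributes nonnegatively to the derivative in $y_k$. We have $r_k\ge1/10$. If $r_k\le3$, the term $-\beta$ contributes at least one. If $r_k>3$, the convex term contributes at least $(r_k-2)^2/(2r_k)\ge1/6$. □

### B.4 The oracle

At position $K+1$, return the exact gradient. At position $k\le K$, draw $\xi\sim P_k$ and $Z\sim\mathrm{Bernoulli}(\theta)$ independently. Return the gradient obtained by replacing $\Lambda_k$ with

$$\omega(\|u\|_\circ)\langle g_k+\xi,u\rangle+\frac Z\theta\,\chi(D_{g_k}(u))\beta(r_k).\tag{B.2}$$

For a fixed instance, this law depends only on the query. The noise is

$$-a_k^2\omega\,\xi-\langle\xi,u\rangle\nabla_x(a_k^2\omega)-(Z/\theta-1)\nabla_x(a_k^2\chi\beta),$$

which is centered. Both displayed gradients have dual norm at most $C$, and the first vanishes unless $\|u\|_\circ\le7$.

If $s\le1$, then $Z/\theta-1=0$. Otherwise $\|Z/\theta-1\|_{L^p}\le\theta^{-1/p'}+1\le2s$. The three properties in (2) now bound the gauge by $Cs$.

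### B.5 Proof of Proposition 3

Fix an algorithm with $N<Kn/256$ queries. Treat its output as query $N+1$, and let it continue with arbitrary queries afterward. For each query and each link, draw an independent observation and coin in advance. We run the algorithm against a simulator that uses the same draws as the true oracle.

The simulator proceeds in phases $1,\dots,K$. In phase $k$, it sets $\alpha_j$ and $\psi(r_j)$ to zero for all $j\ge k$. It computes the position from the indices $j<k$ alone, and otherwise answers as in Appendix B.4. Each query counts as a round of game $k$, with proposal $u=Q_1x$. When that game ends, the simulator answers the current query and starts the next phase. After phase $K$, it uses the true oracle.

Consider an answer in phase $k$ that does not end the game. Either $Z=0$, or the gate and its gradient vanish. By (B.2), the answer is then computable from the earlier links and the observation $g_k+\xi$. This has two consequences.

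First, condition on everything that precedes phase $k$. The pair $(g_k,P_k)$ still has the prior law, and the algorithm and simulator together form a strategy for game $k$. Let $I_k$ indicate that phase $k$ lasts at least $n$ rounds or never starts. Proposition 2 gives $\mathbb EI_k\ge1/128$. Since $\sum_kI_k\le K$,

$$\mathbb P\Big(\sum_kI_k\ge K/256\Big)\ge1/256.$$

On this event, completing all phases takes at least $Kn/256>N$ queries. The output then falls in one of the $K$ phases.

Second, the simulator does not use $w_j$ before the last answer of phase $j$. For each $t$ and $j$, the probability that query $t$ lies in a phase $k\le j$ and has $r_j\le1/5$ is therefore at most $2^{-m}$. The probability of any such event among the first $N+1$ queries is at most

$$K(N+1)2^{-m}\le K^2n\,2^{-m}\le1/512.$$

If none occurs, all terms removed by the simulator vanish near each query. By induction, the simulated and true runs then coincide.

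With probability at least $1/512$, the true output thus has $r_K>1/5$. Lemma B.2 gives $\mathbb E\|\nabla f(\hat x)\|_*\ge\delta/4096=2^{-27}$. This expectation averages over finitely many instances, so the bound holds for one of them. □

## C PROOFS OF THE CONSEQUENCES

### C.1 Proof of Theorem 5

Let $\bar G=g+\bar\xi$ average $n=M(\mu)$ observations. Symmetrization gives $\mathbb E\|\bar\xi\|_*\le2\sigma\tau_nn^{-1/p'}\le2\mu$. A Borel choice of unit vector $T$ maximizing $\langle\bar G,T\rangle$ satisfies $\langle g,T\rangle\ge\|g\|_*-2\|\bar\xi\|_*$. This proves (3) at threshold $5\mu$.

For the other inequality, we may assume $k=M(\mu)-1\ge1$. Choose $z_1,\dots,z_k$ attaining $\tau_k$, scaled so that $\frac1k\sum\|z_i\|_*^p=(\sigma/2)^p$. Draw hidden signs $\eta_i$. An observation is $\eta_Iz_I$, with $I$ uniform. Its mean is $g=\frac1k\sum\eta_iz_i$, its noise has gauge at most $\sigma$, and

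$$\gamma:=\mathbb E\|g\|_*=\tfrac12\sigma\tau_kk^{-1/p'}>\mu/2.$$

Let $\mathcal I$ be the set of indices drawn in $n$ observations. Given these indices and their signs, the conditional mean of $g$ is $g_{\mathcal I}=\frac1k\sum_{i\in\mathcal I}\eta_iz_i$. By the definition of $\tau_k$ and Jensen's inequality, every rule has

$$\mathbb E\langle g,T\rangle\le\mathbb E\|g_{\mathcal I}\|_*\le\gamma(n/k)^{1/p}.$$

A rule satisfying (3) at threshold $\mu/68$ has payoff at least $(\gamma-\mu/4)/16\ge\gamma/32$. Hence $n\ge k/1024\ge M(\mu)/2048$. The remaining claims follow from Theorem 4 and the algorithm of Section 3.2. □

For the table, let $1/q+1/q'=1$. We claim that

$$\tau_n=\min\{n,r\}^{(1/q'-1/p)_+}.$$

For $1\le b\le2$, the $\ell_b$ and Schatten-$b$ norms satisfy $\|z+z'\|^b+\|z-z'\|^b\le2(\|z\|^b+\|z'\|^b)$ (McCarthy, 1967). They therefore have type $b$ with constant one, which settles the case $q'\ge p$. If $q'<p$, Hölder's inequality gives the upper bound with $n$, and comparison with the $p$-norm gives the upper bound with $r$. Coordinate vectors or diagonal matrix units attain the smaller bound. Substituting into the definition of $M$ gives the table.

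### C.2 Proof of Corollary 6

Suppose $t>1$ and $1<b<\min\{p,t\}$. Since $X^*$ has type $b$, an average of $n$ observations has expected error $O(\sigma n^{1/b-1})$.

Fix a countable dense subset of the unit ball of $X$, and let $T$ be its first element with $\langle\bar G,T\rangle\ge\|\bar G\|_*/2$. Then $\langle g,T\rangle\ge\frac12\|g\|_*-\frac32\|\bar\xi\|_*$. The argument of Section 3.2 gives $N(\varepsilon)=O(\varepsilon^{-2-b/(b-1)})$. Letting $b$ increase proves the upper bound.

For the lower bound, Maurey & Pisier (1976) prove that $X^*$ contains a 2-isomorphic copy of $\ell_t^r$ for every $r$. This subspace is the dual of a quotient of $X$ that is 2-isomorphic to $\ell_q^r$, where $q=t/(t-1)$. Composing an objective with the quotient map changes smoothness, noise size and gradient norms by constant factors. So the lower bounds in the table apply to $X$.

If $t>1$, fix a small $\varepsilon$ and let $r$ grow. The quantity $B(\varepsilon)$ stays bounded, so (5) eventually holds. The table gives the exponent $2+\max\{p',q\}$.

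If $t=1$, take $r=\lceil\varepsilon^{-k}\rceil$ for any fixed $k\ge3$. For small $\varepsilon$, the assumptions of Theorem 4 hold in $\ell_\infty^r$, and the table gives $N(\varepsilon)\ge\varepsilon^{-k}$. Since $k$ is arbitrary, the limit is infinite. □

### C.3 Proof of Proposition 7

We have $|z|\le\|z\|_*\le\sqrt S|z|$. The function $\frac12\|\cdot\|_*^2$ is 1-strongly convex in the Euclidean norm, and hence $1/S$-strongly convex in its own norm. Duality gives $S$-regularity, together with

$$|x|/\sqrt S\le\|x\|\le|x|,\qquad\|e_i\|\le1/\kappa.$$

In particular $\|z\|\le\|z\|_*$, so (2) holds. Coordinate projections contract both norms and the gauge.

**The one-step lower bound.** Put $\rho=4\mu^2d/(\kappa^2\sigma^2)\le1$ and draw hidden signs $\eta_i$. Let

$$G=(Z/\rho)\,\mu\sqrt d\,\eta_Ie_I,$$

where $Z\sim\mathrm{Bernoulli}(\rho)$ and the uniform index $I$ are independent. Its mean $g=\mu\eta/\sqrt d$ satisfies $\|g\|_*\ge\mu$. We have $\mathbb E\|G\|^2\le\sigma^2/4$, and $\mathbb E\langle G,x\rangle^2\le\mu^2S/\rho\le\sigma^2/4$ for $\|x\|\le1$. Thus $\nu(G-g)\le\sigma$.

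After $n$ observations, the expected number of revealed signs is at most $n\rho$. Conditioning as in Appendix C.1 gives

$$\mathbb E\langle g,T\rangle\le\mu\sqrt{n\rho/d}+\kappa\mu/\sqrt d.$$

The last term is at most $\mu/32$. So (3) requires $n\ge d/(1024\rho)=\kappa^2\sigma^2/(4096\mu^2)$.

For the parameter check after the proposition, note also that $\mathbb E|\xi|^2\le S\sigma^2$. Averaging therefore gives $B(\varepsilon)\le CS^2\sigma^2/\varepsilon^2$.

**The algorithm.** Let $n=\lceil\sigma^2/\varepsilon^2\rceil\ge4$ and $K=\lceil L\Delta/\varepsilon^2\rceil$. At a point with gradient $g$, consider two steps.

An SGD step of size $1/(nL)$ has expected decrease at least

$$\frac{|g|^2}{nL}-\frac{|g|^2+\sigma^2}{n^2L}\ \ge\ \frac1{nL}\Big(\frac{|g|^2}2-\varepsilon^2\Big)\ \ge\ \frac{\varepsilon}{nL}\Big(|g|-\frac32\varepsilon\Big).$$

A coordinate step uses $O(n\log d)$ observations. Each $\kappa\xi_i$ has variance at most $\sigma^2$. Median-of-means therefore estimates all $\kappa g_i$ within $\varepsilon$ with probability at least $3/4$. Choose $T\in\{\pm\kappa e_i\}$ with the largest estimated payoff. Then $\|T\|\le1$ and $\mathbb E\langle g,T\rangle\ge\frac\kappa2\|g\|_\infty-2\varepsilon$. The update $-\varepsilon T/L$ has expected decrease at least $\frac\varepsilon L(\frac\kappa2\|g\|_\infty-\frac52\varepsilon)$.

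At each iteration, take a coordinate step with probability $1/n$ and an SGD step otherwise. Since $\|g\|_*\le|g|+\kappa\|g\|_\infty$, the expected decrease is at least

$$\frac{\varepsilon}{nL}\Big(\frac12\|g\|_*-4\varepsilon\Big).$$

Over $nK$ iterations, a uniformly chosen iterate therefore has expected gradient norm at most $10\varepsilon$.

To fix the query budget, stop and output $0$ if more than $2K$ coordinate steps are requested. By Chebyshev's inequality, this has probability at most $1/K$. Since $\|\nabla f(0)\|_*\le\sqrt{2L\Delta}\le\sqrt{2K}\,\varepsilon$, it adds at most $2\varepsilon$ to the error. The total number of queries is $O(nK\log d)$. □
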